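# EVACUATION PLANNING WITH PRIORITIZED DESTINATIONS ON GENERAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lexicographic maximum dynamic flow problem with $r$ prioritized, capacitated terminals on a network with $n$ vertices and $m$ arcs. Time is discrete with horizon $T$, and all data are integral and constant over time. Bhandari and Khadka gave the time bound $O(n^5m^3\log n+n^2m+n\log T)$ for uniform path length (UPL) networks. We remove the UPL assumption and compute an integral optimal flow, in compact form, from $\tilde O(r^2)$ minimum cost flow computations. The expected time is $\tilde O(r^2m^{1+o(1)})$, where $\tilde O$ hides factors polylogarithmic in $n$, $T$ and the arc capacities. The same weakly polynomial bound holds for integral quickest transshipments, for which the Hoppe–Tardos method needs $\tilde O(r^3)$ such computations. On UPL networks we obtain deterministic time $\tilde O((rm)^{1+o(1)})$, and also the strongly polynomial bound $O(r^2m^2\log^2 n)$.

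**Keywords:** Evacuation planning problem, Lexicographically maximum flows, Integral transshipment over time, Uniform path length network

**AMS Subject Classification:** 90B10, 90B20, 90C27

## 1. Introduction

Network flow models describe an evacuation as the movement of flow units from a danger zone, the source, to a safe place, the sink. If time is too short for everybody to reach the sink, shelters along the way can receive further evacuees. These shelters have limited room and differ in quality, so they are ranked. Serving them as well as possible in the order of their ranks is the lexicographic maximum dynamic flow (LexMDF) problem. Since evacuees are indivisible, the flow must be integral.

Maximum dynamic flows go back to Ford and Fulkerson [8], and lexicographic static flows to Minieka [17] and Megiddo [16]. Hoppe and Tardos [11] computed lexicographic dynamic flows for terminals without capacities. The problem with vertex capacities was introduced in [4], with a pseudo-polynomial algorithm. Bhandari and Khadka [3] gave an algorithm for UPL networks with the bound $O(n^5m^3\log n+n^2m+n\log T)$ and left general networks for future work. UPL networks are also studied in [10, 13]. In particular, Hall, Hippler and Skutella [10] condense their time-expanded networks to polynomial size, which yields fractional solutions.

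Polynomial solvability on general networks can be assembled from known results, and we do not claim it as new. The optimal amounts at the terminals follow from $r$ submodular function minimizations, and it remains to find an integral transshipment that delivers them. Hoppe and Tardos [11] do this by $O(r)$ parametric searches, each with logarithmically many minimizations. By Lee, Sidford and Wong [15], one minimization costs $\tilde O(r^2)$ minimum cost flow (MCF) computations. The total is $\tilde O(r^3)$ MCF computations, the best weakly polynomial bound in the literature known to us. Anapolska, van den Boom, Büsing and Gersing [1] obtain the strongly polynomial bound $\tilde O(m^2r^5+m^4r^2)$ for integral quickest transshipments. A single minimization suffices for a fractional transshipment [19], and [12, 20] treat the search for the minimum time horizon.

This paper computes an integral optimal flow on a general network from $\tilde O(r^2)$ MCF computations (Theorems 3.1 and 3.2). Up to logarithmic factors, this is the cost of one feasibility test with the algorithm of [15]. The bound is weakly polynomial, and it holds for transshipments with several sources as well. On UPL networks, we extract an integral flow in time nearly linear in the size of the condensed network (Theorem 4.1).

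The idea of dividing a terminal by capacity and by time, until a lexicographic flow meets all demands, is due to [11], where the terminals are divided one after another. Here all terminals are divided simultaneously, and the number of unresolved parts is kept at $O(r)$ by eliminating cycles from an auxiliary graph. The use of weights that do not cancel on short cycles is borrowed from the isolation technique of [7, 9].

The model and the known results that we use are stated in Section 2. General networks are treated in Section 3, UPL networks in Section 4, and quickest transshipments in Section 5. Section 6 concludes the paper.

## 2. Model discussion

Let $G=(V,A)$ be a weakly connected directed graph with $n$ vertices and $m$ arcs, capacities $u:A\to\mathbb N_0$, transit times $\tau:A\to\mathbb N_0$ and time horizon $T\in\mathbb N_0$. Arcs with $\tau(a)>T$ are ignored. A *dynamic flow* assigns a value $0\le f(a,t)\le u(a)$ to each arc $a$ and each $t\in\{0,\dots,T\}$, with $f(a,t)=0$ for $t>T-\tau(a)$. Its excess is

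$$ex_f(v,t)=\sum_{a\in\delta^-(v)}\ \sum_{\xi\le t-\tau(a)}f(a,\xi)-\sum_{a\in\delta^+(v)}\ \sum_{\xi\le t}f(a,\xi).$$

In the LexMDF problem we are given a source $s$, which we may assume has no entering arcs, and terminals $d=v_1\succ\dots\succ v_r$ different from $s$. The terminals have capacities $k_i\in\mathbb N_0$, except that $k_1=\infty$. We require $ex_f(v,t)\ge0$ for $v\ne s$, $ex_f(v_i,T)\le k_i$, and zero final excess at all other vertices except $s$. The vector $(ex_f(v_i,T))_{i=1}^r$ is to be maximized lexicographically. The network is *UPL* if, for each $v$, all simple $s$–$v$ paths have the same transit time.

A *balance vector* is a function $b:V\to\mathbb Z$ with sum zero. Its terminals are the supply vertices, where $b<0$, and the demand vertices, where $b>0$. A flow *realizes* $b$ if $ex_f(v,T)=b(v)$ and $ex_f(v,t)\ge\min\{0,b(v)\}$ for all $v$ and $t$.

Dynamic flows correspond to static flows in the time-expanded network. This network has nodes $(v,t)$, arcs $((v,t),(w,t+\tau(a)))$ of capacity $u(a)$ for $a=(v,w)$, and uncapacitated holdover arcs $((v,t),(v,t+1))$. Put

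$$U=1+\sum_{a\in A}u(a),\qquad K=U(T+1),\qquad L=\log_2(2nK).$$

No vertex can receive more than $K$ units, so we replace each $k_i$ by $\min\{k_i,K\}$. The symbol $\tilde O$ hides powers of $L$. An *MCF computation* is a minimum cost flow computation with $\tilde O(m)$ arcs and integral data of $O(L)$ bits. It takes deterministic time $\tilde O(m^{1+o(1)})$ [5, 6].

We use the following known results.

**(F1)** [8] The maximum amount that can be sent within time $T$ from a set of sources to a set of sinks, without supply or demand bounds, is found by one MCF computation. It is attained by a flow that uses simple paths and never waits.

**(F2)** [16, 21] In a static network with integral capacities and one source, the vectors deliverable to a set of sinks form an integral polymatroid. Its rank $o(X)$ is the maximum flow value into $X$, and its integral points are delivered by integral flows. Adding integral bounds $x\le k$ gives the integral polymatroid with rank $Y\mapsto\min_X\{o(X)+k(Y\setminus X)\}$. The lexicographically largest point of a polymatroid maximizes every sum $x_1+\dots+x_j$.

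**(F3)** [11], see also [22]. Let $z_1,\dots,z_J$ be the terminals of a dynamic network, each a source without entering arcs or a sink without leaving arcs. With $O(J)$ minimum cost flow computations one finds an integral dynamic flow, which never waits at a nonterminal vertex, with the following property. For every $j$, the net amount leaving $\{z_{j+1},\dots,z_J\}$ equals the maximum amount that can be sent from the sources in this set to the sinks outside it. The flow is given in *compact form* by $O(J)$ static flows, whose decompositions into chains describe it.

**(F4)** (Edmonds, see [21].) Every vertex of the intersection of the base polytopes of two matroids is a common base.

**(F5)** [15] Let $\Phi:\mathbb R^r\to\mathbb R$ be convex, have a minimizer in a given cube, and vary by at most $R\ge2$ on that cube. A point of the cube with value at most $\min\Phi+\frac12$ can be found with, in expectation, $O(r\log(rR))$ evaluations of $\Phi$ and a subgradient and $r^3\log^{O(1)}(rR)$ further arithmetic operations. Vaidya's method [24] is deterministic, with $r^4$ in place of $r^3$.

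**(F6)** [14, 23] Given a static flow on $M$ arcs with lower and upper bounds, call an arc *free* if its flow lies strictly between its bounds. In time $O(M\log M)$ one can push flow around undirected cycles of free arcs until the free arcs form a forest. Integral flows remain integral if the bounds are integral. In particular, any circulation can be rounded to an integral circulation, each value going up or down to an adjacent integer, within the same time.

## 3. Solution to LexMDF problem on general network

We first compute the optimal amounts at the terminals. We then divide the terminals into $\tilde O(r)$ parts and order these parts so that the flow of (F3) delivers exactly the computed amounts.

### 3.1. Computation of the optimal excess vector

Ignoring the vertex capacities, the attainable excess vectors form a polymatroid $P$, by (F2) applied to the time-expanded network. By (F1), its rank function $o$ is evaluated by one MCF computation. The following lemma uses the standard level set technique for parametric submodular minimization [2].

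**Lemma 3.1.** *The optimal excess vector is integral and can be found with $\tilde O(r^2)$ MCF computations and $\tilde O(r^3)$ further operations, in expectation.*

*Proof.* Put $g_j(X)=o(X)+k(\{1,\dots,j\}\setminus X)$ and $\beta_j=\min_X g_j(X)$, with $\beta_0=0$. By (F2), the optimal vector has the entries $\beta_j-\beta_{j-1}$. Consider the convex function

$$\Psi(\mu)=\max_{x\in P}\mu\cdot x+\sum_i k_i\max\{0,\,r+1-i-\mu_i\}.$$

Clipping the coordinates of $\mu$ to $[0,r]$ does not increase $\Psi$. For $\mu\in[0,r]^r$ and $X_t=\{i:\mu_i>t\}$, the greedy formula for polymatroids gives

$$\Psi(\mu)=\sum_{j=1}^r\int_{r-j}^{r-j+1}g_j(X_t)\,dt\ \ge\ \sum_j\beta_j. \tag{1}$$

Let $Y$ minimize $g_j$ and let $Z$ minimize $g_{j+1}$. As $g_j$ is submodular and $g_{j+1}-g_j$ is nonincreasing,

$$g_j(Y\cap Z)+g_{j+1}(Y\cup Z)\le g_j(Y)+g_{j+1}(Z).$$

So $Y\cup Z$ minimizes $g_{j+1}$, and there are nested minimizers $Y_1\subseteq\dots\subseteq Y_r$. The point $\mu_i=|\{j:i\in Y_j\}|$ gives equality in (1).

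A value and a subgradient of $\Psi$ need at most $r$ evaluations of $o$, and $\Psi$ varies by $O(r^2K)$ on the cube. Apply (F5). At the returned point, the $j$th integral in (1) is at most $\beta_j+\frac12$. Since $g_j$ is integer valued, one of the at most $r+1$ level sets $X_t$ minimizes $g_j$. Evaluating $o$ on these sets gives all the $\beta_j$. □

### 3.2. Construction of the port matroid

From now on, $b$ is any realizable nonzero balance vector, and we call its terminals $v_1,\dots,v_r$. In the LexMDF problem they include $s$, which increases $r$ by at most one.

Give terminal $v_i$ the set of *ports*

$$\Omega_i=\{(i,j,t):1\le j\le U,\ 0\le t\le T\},$$

ordered lexicographically by $(j,t)$. The ports with the same $i$ and $j$ form a *lane*. Each port is a new node of the time-expanded network.

- A port $(i,j,t)$ of a supply vertex is an *inlet*. It has a unit arc from a common super source and a unit arc to $(v_i,t)$.
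- A port $(i,j,t)$ of a demand vertex is an *outlet*. It has a unit arc from $(v_i,t)$.

Let $\Omega$ be the set of all ports and $\Omega^+$ the set of inlets. Call $Z\subseteq\Omega$ independent if a flow from the super source can deliver one unit to every port of $Z$. By (F2), this defines a matroid $\mathcal M$. Its rank function is

$$h(Z)=|Z\cap\Omega^+|+\varphi(Z), \tag{2}$$

where $\varphi(Z)$ is the maximum flow value from the inlets outside $Z$ to the outlets in $Z$. Indeed, each inlet of $Z$ accounts for at most one delivered unit, and it can always keep that unit. The bases have $|\Omega^+|$ elements.

Put $\nu_i=b(v_i)$ for a demand vertex and $\nu_i=K+b(v_i)$ for a supply vertex. A base $B$ is a *target base* if $|B\cap\Omega_i|=\nu_i$ for all $i$.

A set is *initial* if it meets each $\Omega_i$ in an initial segment. A *block* is a nonempty interval of some $\Omega_i$. Initial sets and blocks are stored by their endpoints, so $\Omega$ is never written out.

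A *list* is an ordered partition $e_1,\dots,e_J$ of $\Omega$ into blocks such that every set $E_j=e_1\cup\dots\cup e_j$ is initial. The *gain* of $e_j$ is $h(E_j)-h(E_{j-1})$. A list is *exact* if, for each $i$, the gains of the blocks of $\Omega_i$ add up to $\nu_i$. Our aim is a short exact list.

### 3.3. Halving and refinement technique

A *plan* $\Pi$ is a partition of $\Omega$ into blocks, grouped into nonempty *stages* $C_1,\dots,C_q$, such that every set $D_j=C_1\cup\dots\cup C_j$ is initial. A base $B$ *fits* $\Pi$ if $|B\cap D_j|=h(D_j)$ for all $j$. The fitting bases are the bases of the matroid $\bigoplus_j(\mathcal M|D_j)/D_{j-1}$. The plan is *valid* if some target base fits it. A stage is *shared* if it has at least two blocks.

The bipartite multigraph $H(\Pi)$ has a node for each terminal and for each stage. Each block is an edge joining its terminal to its stage. The *cycle rank* of a graph is the number of edges outside a maximal forest.

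Suppose $H(\Pi)$ has cycle rank $c\ge1$. Put $g=2\lceil\log_2(c+1)\rceil$ and choose a prime $p$ with $c<p\le2c$. Let $a_1\le\dots\le a_c$ be the numbers

$$\sum_{l=0}^{g-1}(j^l\bmod p)\,(gp)^l,\qquad j=1,\dots,c, \tag{3}$$

in sorted order. They lie between $1$ and $W=(gp)^g$.

This is the classical Vandermonde construction: *no signed sum of between $1$ and $g$ of these numbers, with distinct indices, is zero.* In such a sum, the coefficient of each power $(gp)^l$ has absolute value less than $gp$. If the sum vanished, every coefficient would vanish. Then $\sum\pm j^l\equiv0\pmod p$ for all $l<g$, contradicting the nonsingularity of Vandermonde matrices modulo $p$. In particular, the $a_j$ are distinct.

A *refinement* of $\Pi$ consists of three operations.

(a) Scan the blocks of $\Omega_1,\Omega_2,\dots$ in their natural order and build a maximal forest $F$ of $H(\Pi)$ greedily. Give the blocks of $F$ the weight $\omega(e)=0$. Give the other blocks, in scanning order, the weights $-a_1,\dots,-a_c$.

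(b) For $\mu\in\mathbb R^r$ and a block $e\subseteq\Omega_i$, put $\gamma_\mu(e)=\omega(e)+\mu_i$, and write $\gamma_\mu(B)=\sum_e\gamma_\mu(e)|B\cap e|$. Find a minimizer $\mu$ of

$$\Phi(\mu)=\max_{B\text{ fits }\Pi}\gamma_\mu(B)-\sum_i\nu_i\mu_i .$$

(c) Divide each stage into its classes of equal weight $\gamma_\mu$, in decreasing order of weight. Call the result $\Pi_\mu$.

Among parallel edges of $H(\Pi)$, only the first can belong to $F$. Thus, for every $\mu$, the weights decrease strictly along the blocks of one terminal within one stage. Consequently $\Pi_\mu$ is a plan, and sorting the blocks of each stage by nonincreasing weight produces a list.

**Algorithm 1** LexMDF Algorithm for General Network

1. Compute the optimal excess vector $x$ by Lemma 3.1. If $x=0$, return the zero flow. Otherwise give the terminals the demands $x_i$ and give $s$ the supply $\sum_i x_i$.
2. Let $\Pi$ have one stage, whose blocks are the sets $\Omega_i$.
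3. Repeat the following phase $\lceil\log_2K\rceil$ times. In every shared stage, cut each block with more than one port into two blocks whose sizes differ by at most one. Then refine $\Pi$ until $H(\Pi)$ is a forest.
4. Solve the equations
$$\sum_{e\subseteq\Omega_i}y(e)=\nu_i,\qquad \sum_{e\subseteq C_j}y(e)=h(D_j)-h(D_{j-1})$$
by removing leaves of the forest. List the blocks stage by stage, putting those with $y(e)=1$ first in each shared stage.
5. Convert this list into a dynamic flow by Lemma 3.3.

**Example 3.1.** Take the arcs $(s,w)$, $(w,d)$, $(w,v_2)$, $(w,v_3)$, $(s,v_3)$ with (capacity, transit time) equal to $(2,1)$, $(1,1)$, $(1,1)$, $(1,2)$, $(1,4)$. This network is not UPL. For $T=5$, $k_2=2$ and $k_3=10$, the optimal vector is $(4,2,4)$.

Listing the three destinations undivided, in any order, gives $v_2$ either four units or one. An exact list consists of the ports of $d$, the first eleven ports of $v_3$, the ports of $v_2$, the remaining ports of $v_3$, and the ports of $s$. Its gains are $4,4,2,0$ and $K-10$.

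**Lemma 3.2.** *A target base exists. The rank of an initial set is found by one MCF computation.*

*Proof.* As $b$ is realizable, the time-expanded network has an integral flow with the supplies at time $0$ and the demands at time $T$. Decompose it into unit paths, discard cycles, and remove the holdover arcs at both ends of each path. At most $U$ paths now start at any one node, and at most $U$ end there. So the paths can be assigned distinct inlets and outlets. The unused inlets and the used outlets form a target base.

Let an initial set $Z$ contain $\alpha(T+1)+\rho$ ports of $v_i$, where $0\le\rho\le T$. If $v_i$ is a demand vertex, join it to a new sink by two arcs with (capacity, transit time) equal to $(\alpha,0)$ and $(1,T+1-\rho)$. If $v_i$ is a supply vertex and $\alpha<U$, join a new source to it by arcs $(U-\alpha-1,0)$ and $(1,\rho)$. The time copies of these arcs represent exactly the outlets in $Z$ and the inlets outside $Z$. Hence (F1) gives $\varphi(Z)$, and (2) gives $h(Z)$. □

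**Lemma 3.3.** *From an exact list with $J=\tilde O(r)$ blocks, $O(J)$ MCF computations produce an integral flow realizing $b$. Its excess is monotone in time at each terminal and zero at all other vertices.*

*Proof.* Cut each block into at most three consecutive blocks, so that every block is a union of whole lanes or a proper part of one lane. The list stays exact. For each block $e$ create a terminal $z_e$. At a demand vertex $v$, these terminals are sinks, attached as follows.

- For a block of $\alpha$ whole lanes, add an arc $(v,z_e)$ with capacity $\alpha$ and transit time $0$.
- For a divided lane, add a vertex $v'$ and a unit arc $(v,v')$ with transit time $0$. For each block $e$ of this lane, add a unit arc $(v',z_e)$ with transit time $T-t$, where $t$ is the last time in $e$.

At a supply vertex the terminals are sources and the arcs are reversed. The transit time of $(z_e,v')$ is then the first time in $e$.

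Write $z_j=z_{e_j}$. Suppose only the sinks among $z_1,\dots,z_j$ and the sources among the other terminals are used. Without waiting, a lane of a demand vertex can accept one unit precisely at the times of its ports in $E_j$. A lane of a supply vertex can provide one unit precisely at the times of its ports outside $E_j$. Waiting does not help, by (F1), so the maximum amount that can be sent is $\varphi(E_j)$.

In the flow of (F3), the net outflow of $z_j$ is therefore $\varphi(E_{j-1})-\varphi(E_j)$. By (2), a sink $z_j$ receives the gain of $e_j$, and a source $z_j$ sends $|e_j|$ minus the gain of $e_j$. By exactness, each demand vertex $v_i$ passes $\nu_i=b(v_i)$ units to its sinks, and each supply vertex obtains $K-\nu_i=-b(v_i)$ units from its sources. The flow does not wait in $V$, so its restriction to $A$ has the stated properties. □

**Lemma 3.4.** *Sort the blocks of each stage by nonincreasing weight $\gamma_\mu$. The maximum of $\gamma_\mu(B)$ over the bases fitting $\Pi$ is $\sum_e\gamma_\mu(e)\operatorname{gain}(e)$. The maximizers are exactly the bases fitting $\Pi_\mu$.*

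*Proof.* Let $\gamma_1>\dots>\gamma_l$ be the weights occurring in $C_j$. Let $Q_i$ be the union of $D_{j-1}$ and the blocks of $C_j$ with weight at least $\gamma_i$. For a base $B$ fitting $\Pi$, the contribution of $C_j$ to $\gamma_\mu(B)$ is

$$\gamma_l\big(h(D_j)-h(D_{j-1})\big)+\sum_{i<l}(\gamma_i-\gamma_{i+1})\big(|B\cap Q_i|-h(D_{j-1})\big).$$

We have $|B\cap Q_i|\le h(Q_i)$, and equality holds throughout exactly when $B$ fits $\Pi_\mu$. A base built greedily along the sorted list attains equality and has $|B\cap e|=\operatorname{gain}(e)$ for every block. □

**Lemma 3.5.** *Let $\Pi$ be a valid plan with $J$ blocks and cycle rank $1\le c\le2r$. Then its refinement is valid. It can be computed with $O(rJL^2)$ rank evaluations on initial sets and $\tilde O(r^3+r^2J)$ further operations, in expectation.*

*Proof.* Maximize the linear function given by $\omega$ over all points $x$ in the convex hull of the fitting bases that satisfy $x(\Omega_i)=\nu_i$ for all $i$. The feasible region is the intersection of two matroid base polytopes, one of them belonging to a partition matroid. It is nonempty because $\Pi$ is valid. By (F4), the optimum is attained by a fitting target base $B^*$.

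The function $\Phi$ is the Lagrangian dual function of this linear program. So it attains its minimum, which is the integer $\omega(B^*)$. For every $\mu$,

$$\gamma_\mu(B^*)-\sum_i\nu_i\mu_i=\omega(B^*).$$

Thus $\mu$ minimizes $\Phi$ if and only if $B^*$ maximizes $\gamma_\mu$. By Lemma 3.4, this holds if and only if $B^*$ fits $\Pi_\mu$. This proves validity.

Next we bound a minimizer. Suppose two consecutive values among its coordinates differ by more than $W$. Lower all coordinates above this gap by the same amount, until the gap equals $W$. Since $-W\le\omega\le0$, this can merge consecutive stages of $\Pi_\mu$ but changes nothing else. So $B^*$ still fits, and the new point is a minimizer. Adding a constant to all coordinates does not change $\Phi$. Hence there is a minimizer in $[0,rW]^r$.

On this cube $\Phi$ varies by $O(r^2KW)$, whose logarithm is $O(L^2)$. By Lemma 3.4, $J$ rank evaluations give $\Phi(\mu)$ and the subgradient with entries $\sum_{e\subseteq\Omega_i}\operatorname{gain}(e)-\nu_i$. Thus (F5) finds $\tilde\mu$ with $\Phi(\tilde\mu)\le\min\Phi+\frac12$ within the stated bounds.

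Finally, for $\xi\in[0,1)$ let $\mu^\xi_i=\lfloor\tilde\mu_i+\xi\rfloor$. These are at most $r+1$ distinct points, and their average over $\xi$ is $\tilde\mu$. As $\omega$ is integral, $\gamma_{\mu^\xi}(e)=\lfloor\gamma_{\tilde\mu}(e)+\xi\rfloor$. A list sorted for $\tilde\mu$ is therefore sorted for every $\mu^\xi$. By Lemma 3.4, $\Phi$ agrees with one known affine function at all these points and at $\tilde\mu$. The integers $\Phi(\mu^\xi)$ thus have average at most $\min\Phi+\frac12$. The smallest of them equals $\min\Phi$, and we choose the corresponding point. □

**Lemma 3.6.** *A refinement reduces the cycle rank from $c$ to at most $c/2$.*

*Proof.* Let $H'=H(\Pi_\mu)$. The graph $H(\Pi)$ arises from $H'$ by identifying stage nodes, so $F$ is a forest in $H'$ too. Contract $F$ in $H'$. The resulting multigraph $H''$ has $c$ edges and the same cycle rank as $H'$.

In $H'$, the weight $\omega(e)$ of an edge equals the common value of $\gamma_\mu$ on its stage minus the value $\mu_i$ of its terminal. So the alternating sum of $\omega$ around any cycle of $H'$ is zero. A cycle of length $l$ in $H''$ lifts to a cycle of $H'$ with exactly $l$ edges outside $F$. It thus gives a vanishing signed sum of $l$ of the numbers (3). Hence $H''$ has no cycle of length at most $g$.

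Repeatedly delete from $H''$ a node of degree at most two, with its edges. Deleting a node of degree at most one preserves the cycle rank. Deleting a node of degree two removes two edges and lowers the cycle rank by at most one. If all nodes are eventually deleted, the cycle rank was at most $c/2$.

Otherwise a subgraph of minimum degree at least three remains, and it has at most $2c/3$ nodes. From any of its nodes start at least $3\cdot2^{g/2-1}>c$ nonbacktracking walks of length $g/2$. Their endpoints are distinct because there is no cycle of length at most $g$. This is a contradiction. □

**Lemma 3.7.** *For any realizable balance vector with $r$ terminals, Steps 2–4 produce an exact list with $O(rL)$ blocks. They use $O(r^2L^5)$ MCF computations and $\tilde O(r^3)$ further operations, in expectation.*

*Proof.* The first plan is valid by Lemma 3.2, and its graph is a star. Cutting blocks does not change the stages, so it preserves validity.

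Suppose $H(\Pi)$ is a forest at the start of a phase, with $\sigma\ge1$ shared stages containing $M$ blocks in total. Then $M\le r+\sigma-1$ and $\sigma\le M/2$, so $M\le2r-2$. Cutting adds at most $2r-2$ parallel edges, so the cycle rank is at most $2r-2$. By Lemmas 3.5 and 3.6, $O(\log 2r)$ refinements restore a valid plan whose graph is a forest.

There are thus $O(rL)$ blocks at all times and $O(L^2)$ refinements in total. Lemmas 3.2 and 3.5 give the stated bounds.

An unshared stage is never changed. Hence, after $t$ phases, each block in a shared stage has at most $\lceil K/2^t\rceil$ ports. After Step 3, all such blocks are single ports.

Let $B$ be a target base fitting the final plan. The numbers $|B\cap e|$ satisfy the equations of Step 4. These equations prescribe the sum at every node of a forest, so their solution is unique and $y(e)=|B\cap e|$. A forest has no parallel edges, so every order within the stages gives a list.

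The block of an unshared stage has gain $y(e)$. In a shared stage $C_j$, the set $B\cap D_j$ is independent and $B\cap D_{j-1}$ has rank $h(D_{j-1})$. So the ports of $B\cap C_j$, which are listed first, have gain one each. They raise the rank to $h(D_j)$, and the remaining ports have gain zero. Every block $e$ therefore has gain $|B\cap e|$, and the list is exact. □

**Theorem 3.1.** *On every network of Section 2, Algorithm 1 yields an integral optimal solution of the LexMDF problem, and the vertex capacities hold at every time step. Steps 2–5 yield an integral flow realizing any given realizable balance vector.*

*Proof.* The second assertion follows from Lemmas 3.7 and 3.3. The balance vector of Step 1 is realizable and gives the optimal excesses, by Lemma 3.1. By Lemma 3.3, the excess at $v_i$ increases monotonically to $x_i\le k_i$. □

**Theorem 3.2.** *Both tasks of Theorem 3.1 need $\tilde O(r^2)$ MCF computations and $\tilde O(r^3)$ further arithmetic operations, in expectation. The expected running time is $\tilde O(r^2m^{1+o(1)})$, with the flow returned in the compact form of (F3).*

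*Proof.* Add the bounds of Lemmas 3.1, 3.7 and 3.3, and use $r\le n\le m+1$. □

With Vaidya's method in (F5), the algorithm is deterministic and uses $\tilde O(r^2)$ MCF computations and $\tilde O(r^4)$ further operations. If the chains of the compact form are to be written out, standard flow decomposition takes $\tilde O(rnm)$ additional time.

## 4. Solution to LexMDF problem on UPL network

On a UPL network, one static flow computation replaces all the convex minimizations. Let $\ell(v)$ be the transit time of the simple $s$–$v$ paths. Unreachable vertices are discarded. Call an arc $a=(v,w)$ *tight* if $\ell(w)=\ell(v)+\tau(a)$. Every arc of a simple path starting at $s$ is tight.

Let $\lambda_1<\dots<\lambda_q$ be the distinct values $\ell(v_i)$ not exceeding $T$, and put $\lambda_{q+1}=T+1$. If $q=0$, the zero flow is optimal. Otherwise define the intervals of departure times

$$I_j=\{t\in\mathbb Z:\lambda_j\le T-t<\lambda_{j+1}\}.$$

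Let $G_j$ consist of the vertices with $\ell(v)\le\lambda_j$ and the tight arcs between them. For each terminal $v_i$ in $G_j$, add an arc of capacity $U$ to a new node $t_i$.

A static flow $x$ in $G_j$ from $s$ to the nodes $t_i$ can be *launched* at any time $t\in I_j$. This means that $x(a)$ units enter each original arc $a=(v,w)$ at time $t+\ell(v)$. They arrive by time $T$, and flows launched at different times never enter an arc at the same time.

Following [10], form a *condensed network* from one copy of each $G_j$, with capacities multiplied by $|I_j|$. The copies share only $s$ and the nodes $t_i$. Add arcs $(t_i,s)$ with capacity $k_i$ and cost $-(r+1-i)$, all other costs being zero. This network has $O(rn)$ nodes and $O(rm)$ arcs.

A *piece* $(I,y)$ consists of a nonempty interval $I\subseteq I_j$ and an integral flow $y$ in $G_j$ that respects $|I|$ times the capacities. It is *steady* if $|I|$ divides every value of $y$. A steady piece is carried out by launching the integral flow $y/|I|$ at each time of $I$.

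**Algorithm 2** LexMDF Algorithm for UPL Network

1. Compute an integral minimum cost circulation in the condensed network. Its parts in the copies of $G_j$ form $q\le r$ pieces.
2. Join the current pieces at $s$ and the nodes $t_i$, and apply (F6) until the free arcs form a forest.
3. Output and remove the steady pieces.
4. For each remaining piece $(I,y)$, cut $I$ into intervals $I'$ and $I''$ whose lengths differ by at most one. Round $\frac{|I'|}{|I|}y$ to an integral flow $y'$ by (F6), with $s$ and the nodes $t_i$ identified. Replace the piece by $(I',y')$ and $(I'',y-y')$.
5. If any piece remains, return to Step 2.

**Lemma 4.1.** *The flows on the arcs $(t_i,s)$ in Step 1 form the optimal excess vector.*

*Proof.* By (F2), the vectors obtainable by launching static flows form a polymatroid contained in $P$. By (F1), each value $o(X)$ is attained along simple paths without waiting, and hence by launched flows. The two polymatroids have the same rank function and so coincide.

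Adding the flows launched during $I_j$, or conversely spreading a flow evenly over $I_j$, shows that the circulations of the condensed network give exactly the vectors $x\in P$ with $x\le k$. Their cost is $-\sum_j(x_1+\dots+x_j)$. By (F2), the lexicographic optimum maximizes all these partial sums at once, so it is the only vector of minimum cost. □

**Lemma 4.2.** *After Step 2, at most $r$ pieces are not steady.*

*Proof.* Identify $s$ and all nodes $t_i$. The forest of free arcs becomes a graph of cycle rank at most $r$. Different pieces share only the identified node, so at most $r$ pieces contain a cycle of free arcs.

In any other piece $(I,y)$, the arcs whose flow is not divisible by $|I|$ are free and thus form a forest. If this forest had an arc, it would have a leaf other than the identified node. Flow conservation at that leaf would fail modulo $|I|$. So the piece is steady. □

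**Theorem 4.1.** *On a UPL network, Algorithm 2 computes an integral optimal solution of the LexMDF problem in deterministic time $\tilde O((rm)^{1+o(1)})$. The solution consists of $O(rL)$ integral static flows, each repeated over an interval. An integral optimal solution can also be computed with $O(r^2m^2\log^2n)$ arithmetic operations, including integer divisions.*

*Proof.* Steps 2 and 4 preserve the total delivered to each $t_i$. Step 4 produces pieces: on an arc of capacity $u$ we have

$$0\le y'\le\left\lceil\tfrac{|I'|}{|I|}y\right\rceil\le|I'|u,\qquad 0\le y-y'\le\left\lceil\tfrac{|I''|}{|I|}y\right\rceil\le|I''|u.$$

The output intervals are disjoint, so the output is a feasible integral dynamic flow. It is optimal by Lemma 4.1.

By Lemma 4.2, each round has at most $2r$ pieces and takes time $O(rm\log(2m))$. Pieces of length one are steady, so there are at most $\lceil\log_2(T+1)\rceil+1$ rounds. Step 1 takes time $\tilde O((rm)^{1+o(1)})$ by [5].

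For the last assertion, perform Step 1 by Orlin's algorithm [18], using $O(r^2m^2\log^2n)$ operations. Then treat each of the $q$ pieces by the usual Birkhoff-type decomposition. If $(I,y)$ is not steady, round $y/|I|$ to an integral flow $x$, and let $z(a)=y(a)\bmod|I|$. Let $\Delta$ be the minimum of $z(a)$ over the arcs rounded up and of $|I|-z(a)$ over the arcs with $z(a)>0$ rounded down. Then $1\le\Delta<|I|$. Launch $x$ during the first $\Delta$ times of $I$.

The remaining flow $y-\Delta x$ lies between $(|I|-\Delta)\lfloor y/|I|\rfloor$ and $(|I|-\Delta)\lceil y/|I|\rceil$, so it forms a piece with the remaining times. It is divisible by the new length on all arcs with $z(a)=0$ and on the arc attaining $\Delta$. The piece is therefore steady after $O(m)$ steps. All pieces together need $O(rm^2\log n)$ operations. □

## 5. Quickest transshipment problem on general network

Steps 2–5 of Algorithm 1 allow any number of supply vertices. They therefore apply when evacuees start at several places and the time horizon is to be minimized.

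**Theorem 5.1.** *Let $b$ be a balance vector with $r$ terminals that is realizable for some time horizon, and let $T^*$ be the least such horizon. Then $T^*$ and an integral flow realizing $b$ within $T^*$, in compact form, can be found with $\tilde O(r^2)$ MCF computations and in time $\tilde O(r^2m^{1+o(1)})$, both in expectation. Here $L$ is defined with $T=T^*$.*

*Proof.* For a set $X$ of terminals, let $o_T(X)$ be the maximum amount that can be sent within time $T$ from the supply vertices in $X$ to the demand vertices outside $X$. This function is submodular. By Klinz's criterion [11, Theorem 5.1], $b$ is realizable within $T$ if and only if $o_T(X)+b(X)\ge0$ for all $X$.

The submodular minimization algorithm of [15] tests this condition with $\tilde O(r^2)$ evaluations and $\tilde O(r^3)$ further operations. Doubling and bisection find $T^*$ with $O(L)$ tests. Now apply Theorems 3.1 and 3.2 with $T=T^*$. □

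## 6. Conclusions

Integral evacuation plans with prioritized, capacitated destinations can be computed on general networks, in compact form, from an expected $\tilde O(r^2)$ minimum cost flow computations. The same holds for integral quickest transshipments. On UPL networks, the running time is almost linear in $rm$, up to polylogarithmic factors.

The bounds for general networks are weakly polynomial, since the number of halving phases depends on the capacities and the time horizon. A strongly polynomial algorithm with the same number of flow computations, and a running time almost linear in $rm$ on general networks, are questions for further research.
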